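\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\stree}{\mathcal{S}}
\newcommand{\ustree}{\mathcal{S}_{\mathrm{u}}}
\newcommand{\dg}{d_{\mathrm{g}}}
\newcommand{\inode}{\hat\delta_{\mathrm{int}}^{m}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\expec}{\mathbf{E}}

\title{A short proof of the variance lower bound for internode distance
under the multispecies coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The internode distance between two species is the number of edges between
them, averaged over a sample of gene trees. Roch showed that, under the
multispecies coalescent, its variance can grow linearly with the graph
distance in the species tree. We give a shorter proof, which covers every
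pair of species and every number $n\geq 4$ of leaves. It rests on one
observation: if three lineages become one within a branch, the order in which
they merge can be drawn after the rest of the gene tree is known. We also make
explicit a factor $e^{-f}$, where $f$ is the shortest branch length. This
factor is present in Roch's proof but missing from his statement, and it
cannot be removed.
\end{abstract}

\section{Introduction}

Genes sampled from the same species often have different genealogies. One
cause is incomplete lineage sorting, for which the standard model is the
multispecies coalescent (MSC)~\cite{Maddison,RannalaYang}. The methods
NJst~\cite{njst} and ASTRID~\cite{astrid} estimate a species tree from
conflicting gene trees by averaging their graph distances and fitting a tree
to the result. These averages, called internode distances, converge to a
metric that identifies the unrooted species tree~\cite{Kreidl,ADR18}.

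To know how many genes such a method needs, one has to understand the
fluctuations around that limit. Roch~\cite{Roch} constructed species trees on
$n$ leaves for which an internode distance computed from $m$ genes has
variance at least of order $n/m$. We know of no other proof of his result.
(The later covariance formulas of Aliatimis et al.~\cite{Aliatimis} concern
distances based on coalescence times and sequences.) Roch's argument cuts the
gene tree into independent blocks by making complete coalescence likely in all
blocks at once. Here we show that this is unnecessary, because the MSC on any
species tree already contains independent choices that act additively on
graph distance. It is enough to count them in expectation.

Section~\ref{sec:basics} describes the model and states the theorem.
Section~\ref{sec:discussion} compares the two proofs and explains the
dependence on the shortest branch. The proof is in Section~\ref{sec:proof}.

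\section{Definitions and results}
\label{sec:basics}

\paragraph{The multispecies coalescent}
A \emph{species tree} $(\stree,\Gamma)$ is a rooted binary tree $\stree$ with
leaves $1,\ldots,n$, together with positive branch lengths $\Gamma$ in
coalescent units. Its unrooted topology is denoted by $\ustree$. A branch is
\emph{internal} if it is not incident with a leaf.

A gene tree is generated from the leaves upwards. We identify a
\emph{lineage} with the set of species descending from it, so that leaf $x$
starts with the lineage $\{x\}$. While a branch holds $i\geq 2$ lineages, we
wait an exponential time of rate $\binom{i}{2}$ and then, if the branch has
not ended, replace a uniformly chosen pair of lineages by its union. The
waiting times and the choices of pairs are drawn independently. Lineages that
reach the top of a branch enter its parent branch. Above the root, the process
continues until one lineage is left. We let $\tree_1,\ldots,\tree_m$ be the
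unrooted topologies produced by $m$ independent runs.

\paragraph{Internode distance}
Write $\dg^{\tree}(x,y)$ for the number of edges between leaves $x$ and $y$ of
a tree $\tree$. The \emph{internode distance} is
\[
\inode(x,y)=\frac1m\sum_{j=1}^m \dg^{\tree_j}(x,y).
\]
Each lineage other than $\{1,\ldots,n\}$ gives one edge of the gene tree,
except that unrooting fuses the edges of the final two lineages. The edge of a
lineage $U$ lies on the path from $x$ to $y$ if and only if $U$
\emph{separates} $x$ and $y$, i.e.~contains exactly one of them.

\paragraph{Main result}
We prove Theorem~1 of~\cite{Roch} in the following form.

\begin{thm}[Worst-case variance of internode distance]\label{thm:main}
Let $C=e^{-4}/36$. For every $n\geq 4$ and $f>0$, some species tree
$(\stree,\Gamma)$ with $n$ leaves and shortest branch length $f$ satisfies,
for all species $x,y$ and all $m\geq 1$,
\begin{equation}\label{eq:pair}
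\var\big[\inode(x,y)\big]\geq Ce^{-f}\,\frac{\dg^{\ustree}(x,y)}{m},
\end{equation}
as well as
\begin{equation}\label{eq:max}
\max_{x,y}\var\big[\inode(x,y)\big]\geq Ce^{-f}\,\frac{n}{m}.
\end{equation}
\end{thm}

\noindent In particular, both bounds hold with an absolute constant for all
$f\leq 1$.

\section{Discussion}
\label{sec:discussion}

\paragraph{The factor $e^{-f}$}
The statement in~\cite{Roch} has a single constant for all $f>0$ in place of
$Ce^{-f}$. However, the bound derived there carries the factor
$\frac13e^{-f}(1-\frac13e^{-f})$, and the literal statement is false for large
$f$. Indeed, take any species tree with shortest branch length $f$. With
probability at least $(1-e^{-f})^{n-2}\geq 1-ne^{-f}$, every internal branch
receives two lineages and merges them, in which case $\tree_1=\ustree$. Since
graph distances lie between $0$ and $n$,
\[
m\,\var\big[\inode(x,y)\big]
\leq \expec\Big[\big(\dg^{\tree_1}(x,y)-\dg^{\ustree}(x,y)\big)^2\Big]
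\leq n^3e^{-f}.
\]
Taking $n=4$ shows that the dependence on $f$ in Theorem~\ref{thm:main} is the
best possible, up to the value of $C$. We have not optimized $C$, and Roch's
computation gives a better numerical constant for the pair he treats.

\paragraph{Comparison with the original proof}
Roch uses a caterpillar whose backbone alternates between lengths $f$ and
$4\log n$. He shows that, with probability at least $1-1/n$, every long
backbone branch ends with a single lineage. Conditioned on this event, the
distance between the two ends is a sum of i.i.d.\ block contributions, whose
law he computes. The other pairs of species and the case of odd $n$ are left
to the reader.

We keep three of his ingredients: the caterpillar shape, the symmetry among
three lineages in one branch, and the conditional variance formula. The change
is in what we condition on. Our conditioning bounds the variance by the
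expected number of branches in which a local event occurs, so the dependence
between these events is irrelevant. The global event, the blocks and their
conditional law, the branch lengths growing with $n$, and the parity
restriction all disappear.

The other ideas we use are also known. Allman, Degnan and Rhodes used the
exchangeability of lineages~\cite{ADR13} and the description of graph distance
by separating splits~\cite{ADR18} to study expected distances. Bounding a
variance from below by revealing everything except some independent local
choices is a standard device in geometric probability; see
e.g.~\cite{AvramBertsimas}. The mean coalescence time in
Lemma~\ref{lem:active} is due to Kingman~\cite{Kingman}.

\section{Variance of internode distance}
\label{sec:proof}

The proof of Theorem~\ref{thm:main} has two steps.
\begin{itemize}
\item When three lineages become one within a branch, the choice of the first
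pair to merge has no effect higher up. Postponing all such choices makes the
graph distance a shifted binomial variable.
\item On a caterpillar with branches of moderate length, each branch of the
backbone but the lowest offers such a choice with probability at least of
order $e^{-f}$.
\end{itemize}

\paragraph{Setting for analysis}
Let $\stree$ be the caterpillar $((\cdots((1,2),3),\ldots),n)$. For
$2\leq k\leq n-1$, let $b_k$ be the branch whose descendant species are
$1,\ldots,k$. Give $b_2$ length $f$ and all other branches length $f+4$.

\paragraph{Proof of Theorem~\ref{thm:main}}
Fix species $x<y$ and put $D=\dg^{\tree_1}(x,y)$. As the genes are i.i.d., we
have $\var[\inode(x,y)]=\var[D]/m$.

Call a branch \emph{active} if at least three lineages enter it and only one
leaves. At some point such a branch holds exactly three lineages
$A_1,A_2,A_3$. Together with the set $A_4$ of species not below the branch,
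they partition $\{1,\ldots,n\}$. Call an active branch \emph{pivotal} if $x$
and $y$ lie in different parts, and let $N$ be the number of pivotal branches.

\begin{lemma}[Postponed choices]\label{lem:postpone}
On any species tree, $\var[D]\geq\frac29\,\expec[N]$.
\end{lemma}

\begin{proof}
In an active branch $b$, two of $A_1,A_2,A_3$ merge into a lineage $U_b$,
which merges with the third before $b$ ends. Whichever pair is chosen, the
lineage leaving $b$ is $A_1\cup A_2\cup A_3$. We can therefore run the whole
process without choosing the $U_b$'s: in each branch, first draw the waiting
times, which tell us whether it is active, and then choose all pairs except
the one forming $U_b$. Let $H$ be the outcome. It determines $N$ and every
lineage other than the $U_b$'s, including the final two. Given $H$, the
$U_b$'s are independent and uniform over their three possible values, and
\[
D=D_0+\sum_{b\text{ active}}\mathbf{1}\{U_b\text{ separates $x$ and $y$}\},
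\]
where $D_0$ is a function of $H$.

The three values of $U_b$ correspond to the three ways of grouping
$A_1,\ldots,A_4$ into two pairs. If $b$ is pivotal, exactly one grouping keeps
$x$ and $y$ together. Otherwise all three do. So, given $H$, the sum is
binomial with parameters $N$ and $2/3$, and
$\var[D]\geq\expec\big[\var[D\mid H]\big]=\frac29\,\expec[N]$.
\end{proof}

It remains to see that active branches are common.

\begin{lemma}[Active branches]\label{lem:active}
For $3\leq k\leq n-1$, the branch $b_k$ is active with probability at least
$\frac12e^{-f-4}$.
\end{lemma}

\begin{proof}
At least two lineages enter $b_{k-1}$. With probability $e^{-f-4}$, the
rate-$1$ waiting time for going from two lineages to one in that branch
exceeds $f+4$. In that case at least two lineages leave $b_{k-1}$ and,
counting $\{k\}$, at least three enter $b_k$. Given that $i\geq3$ lineages
enter $b_k$, the time they need to become one has mean
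$\sum_{j=2}^{i}\binom{j}{2}^{-1}=2-2/i<2$. By Markov's inequality, with
probability at least $1/2$ it is less than $4$, hence less than the length of
$b_k$.
\end{proof}

Let $K=\{k\geq 3: x\leq k<y\}$ if $y\geq 4$, and $K=\{3\}$ if $y\leq 3$. For
$k\in K$, the branch $b_k$ is pivotal whenever it is active: in the first case
$y\in A_4$ and $x\notin A_4$, and in the second case $A_1,A_2,A_3$ are the
singletons $\{1\},\{2\},\{3\}$. The two lemmas now give
\[
\var\big[\inode(x,y)\big]
\geq\frac1m\cdot\frac29\cdot\frac{e^{-f-4}}{2}\,|K|
=Ce^{-f}\,\frac{4|K|}{m}.
\]
Apart from two pendant branches and possibly $b_2$, the path from $x$ to $y$
in $\stree$ uses only branches $b_k$ with $k\in K$. Since $K$ is nonempty,
$\dg^{\ustree}(x,y)\leq|K|+3\leq4|K|$, which proves~\eqref{eq:pair}. For
$(x,y)=(1,n)$ we have $4|K|=4(n-3)\geq n$, which proves~\eqref{eq:max}.
\qed

\section{Conclusion}

Roch's bound follows from counting the branches in which the order of the last
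two mergers affects the distance between two given species. The inequality
behind this, Lemma~\ref{lem:postpone}, holds on every species tree. It
discards the variance of $\expec[D\mid H]$, however, so it yields neither an
upper bound on the variance nor the number of genes that NJst and ASTRID
require.

\end{document}
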